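# Optimal VPN Trees under Misspecified Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini, Oriolo, Sanità, and Theis [SIAM J. Discrete Math., 24 (2010), pp. 1080–1090] proved that symmetric virtual private network design with a concave capacity cost always has an optimal tree. We ask how good such a tree is if it was optimized for the wrong cost function. We show that every tree that is optimal for $x^\alpha$, with $0<\alpha<1$, is within a factor depending only on $\alpha$ and $\beta$ of the optimum for $x^\beta$, whenever $0<\beta\le(1+\alpha)/2$. No such factor exists for $\beta=0$, nor for $\beta\ge\bar\beta(\alpha)$, where $\bar\beta(\alpha)<1$ is an explicit threshold equal to $(1+\alpha)/2+O((1-\alpha)^2)$. The exponents between $(1+\alpha)/2$ and $\bar\beta(\alpha)$ remain open. We also characterize the nondecreasing concave costs whose optimal trees stay within a constant factor of optimal under every sufficiently small change of elasticity. For these costs, a small change $\eta$ loses only a factor $1+O(\eta)$, on every instance.

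**Key words.** network design, concave cost, tree routing, sensitivity analysis, simultaneous approximation

**AMS subject classifications.** 90C27, 90C31, 68M10

## 1. Introduction

An *instance* consists of a finite, simple, connected graph $G=(V,E)$, edge costs $c\in\mathbb R_+^E$, and demands $b\in\mathbb Z_+^V$. The vertices of positive demand form the set $W$ of *terminals*. We write $b(A)=\sum_{v\in A}b_v$ and $B=b(V)$. A *cost function* is a concave nondecreasing $f:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Examples are the powers $x^\alpha$ with $0\le\alpha\le1$, where $0^0:=0$.

The *concave symmetric virtual private network design* (csVPN) problem [3] asks for a path between every two terminals and a capacity $\gamma_e$ on every edge. The capacities must suffice for every traffic pattern in which each terminal $v$ exchanges at most $b_v$ units. The objective is to minimize $\sum_e c_ef(\gamma_e)$, and we call the minimum $\mathrm{OPT}_f$.

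By a *tree* we mean a subtree of $G$ containing $W$. If all paths follow a tree $T$, then an edge $e$ of $T$ needs capacity
$$x_e(T)=\min\{b(A),\,B-b(A)\},$$
where $A$ is the vertex set of either component of $T-e$. We call this integer the *load* of $e$. For any function $h$, put
$$z_h(T)=\sum_{e\in E(T)}c_e\,h(x_e(T)).$$
By [3, Corollary 2.6], $\mathrm{OPT}_f=\min_T z_f(T)$. A tree attaining the minimum is *$f$-optimal*.

Suppose that a network is optimized for $f$ but paid for according to another cost function $g$. Let $R(f,g)$ be the least number such that
$$z_g(T)\le R(f,g)\,\mathrm{OPT}_g$$
for every instance and every $f$-optimal tree $T$. If there is no such number, let $R(f,g)=\infty$. We abbreviate $R(x^\alpha,x^\beta)$ to $R(\alpha,\beta)$. Comparing two powers edge by edge gives only the factor $B^{|\alpha-\beta|}$, so it is not clear that $R(\alpha,\beta)$ is finite for any $\alpha\ne\beta$.

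For a general cost function, the role of the exponent is played by the *elasticity*
$$\varepsilon_f(x)=xf'(x)/f(x)\in[0,1],$$
where $f'$ is the right derivative. We say that $g$ is *$\eta$-close* to $f$ if $|\varepsilon_f(x)-\varepsilon_g(x)|\le\eta$ for all $x\ge1$. This still allows $g/f$ to tend to $0$ or to $\infty$. We call $f$ *robust* if, for some $\eta>0$, we have $R(f,g)<\infty$ for every cost function $g$ that is $\eta$-close to $f$.

### 1.1. Previous work

Goyal, Olver, and Shepherd [7] proved that trees are optimal for linear costs. Fiorini, Oriolo, Sanità, and Theis [3] passed to concave costs by showing that a nondecreasing concave map creates no new extreme points of the relevant polyhedron. That argument relates the trees that are optimal for *some* vector $c$. Our question compares two cost functions for the *same* $c$.

The closest earlier work concerns simultaneous approximation in single-sink routing. Khuller, Raghavachari, and Young [12] balanced a minimum spanning tree against a shortest-path tree. Goel and Estrin [4] found one tree that is within a factor $O(\log B)$ of optimal for all concave costs. Goel and Post obtained a constant factor, first in expectation [5] and then for a single tree [6]. These trees are built for the purpose, and they may lose a constant factor for every cost function. The results give no guarantee for optimal trees. Indeed, it is noted in [5] that a tree can be optimal for both $x^0$ and $x^1$ and still be far from optimal for another concave cost.

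Power costs are also studied in branched transport [1], where Colombo, De Rosa, and Marchese [2] proved that optimal networks are stable under convergence of the demands. That result is qualitative. We know of no earlier bound, independent of the instance, on the loss caused by a wrong exponent.

We use the known technique of gathering demand at random while preserving its expectation. It appears in the consolidation step of Guha, Meyerson, and Munagala [8] and in the redistribution step of Gupta, Kumar, Pál, and Roughgarden [9].

### 1.2. Our contribution

First, we determine the robust cost functions. They are the functions $f$ for which there is a $K>1$ such that
$$2\le \frac{f(Kx)}{f(x)}\le\frac K2\qquad\text{for all }x\ge1. \tag{1.1}$$
Thus $f$ must not be almost constant, or almost linear, over arbitrarily long ranges of scales. Under (1.1), we have $R(f,g)\le1+48\eta\log_2K$ whenever $g$ is $\eta$-close to $f$ and $\eta\le1/(24\log_2K)$.

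Second, we give explicit bounds for large errors. They show that $R(\alpha,\beta)$ is finite for $0<\alpha<1$ and $0<\beta\le(1+\alpha)/2$. In particular, for any two exponents in $(0,1/2]$, an optimal tree for one is a constant-factor approximation for the other. As a numerical example, every optimal tree for $\sqrt x$ is within a factor $3.5$ of optimal for $x^{1/4}$, and within a factor $5.3$ for $x^{2/3}$.

Third, we show that the range cannot be extended to all $\beta<1$. For each $\alpha\in(0,1)$ there is an explicit $\bar\beta(\alpha)<1$ beyond which the loss can be polynomial in $B$. As $\alpha\to1$, this threshold agrees with $(1+\alpha)/2$ to first order. Numerically, $\bar\beta(1/2)\approx0.81$, while our positive result reaches $0.75$. We do not decide the exponents strictly between the two thresholds.

If a vertex $r$ holds at least half of the total demand, then $z_f(T)$ is the cost of routing all other demands to $r$ along $T$. Our upper bounds therefore also hold for single-sink concave-cost routing. So do our lower bounds, since all our examples have such a vertex.

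### 1.3. Outline

All our upper bounds compare an $f$-optimal tree $T$ with a random mixture of $T$ and another tree $T'$. The mixture uses $T'$ for one range of loads and $T$ for the rest. In section 2 we use this to show that $T$ is optimal on every range of loads separately, up to boundary terms, and we deduce the characterization. In section 3 we treat one-sided ranges more precisely and obtain the explicit factors. Section 4 contains the lower bounds for powers.

### 1.4. Hubs, flows, and rounding

We collect some standard facts. A cost function $f$ is subadditive, $f(x)/x$ is nonincreasing, and $f$ is locally Lipschitz on $(0,\infty)$.

Every tree $T$ has a *hub* [3, Lemma 3.2]. This is a vertex $r$ such that $x_e(T)=b(A_e)$ for every edge $e$ of $T$, where $A_e$ is the vertex set of the component of $T-e$ that avoids $r$. If $\mu,\nu\in\mathbb R_+^W$ have the same total, then the flow that moves $\mu$ to $\nu$ in $T$ carries $|\mu(A_e)-\nu(A_e)|$ on $e$. The flow that moves $\mu$ to the hub carries $\mu(A_e)$.

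The *cost* of a flow $\varphi$ is $\sum_ec_ef(|\varphi_e|)$. The following fact is well known; see, e.g., [11].

**Lemma 1.1.** *If a sequence of flows moves all of $b$ to a single vertex $r$, then the sum of their costs is at least $\mathrm{OPT}_f$.*

*Proof.* By monotonicity and subadditivity, adding up the flows does not increase the total cost. Suppose that the support of the sum contains a cycle. As long as no edge changes direction, the cost is a concave function of the amount pushed around the cycle. Hence we can empty an edge without increasing the cost. (If the cycle is directed, we simply decrease its flow.) Repeating this, we obtain a flow to $r$ supported on a tree $T$. It carries at least $x_e(T)$ on each edge $e$ of $T$. ∎

The next lemma is a form of the redistribution step of [9]. The proof is by systematic sampling [13].

**Lemma 1.2.** *Let $T$ be a tree, let $\mu\in\mathbb R_+^W$ have total $B$, and let $B/\sigma$ be a positive integer. There is a random vector $\nu\in(\sigma\mathbb Z_+)^W$ of total $B$ such that $\mathbb E\nu=\mu$ and each $\nu(A_e)$ equals $\mu(A_e)$ rounded up or down to a multiple of $\sigma$.*

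*Proof.* List the terminals in depth-first order from the hub. In this order, partition $[0,B)$ into half-open intervals $I_v$ of lengths $\mu_v$. Choose $u$ uniformly in $[0,\sigma)$ and put $\nu_v=\sigma\,|I_v\cap(u+\sigma\mathbb Z)|$. The claims follow because the intervals of the terminals in $A_e$ form a single interval. ∎

We call $\nu$ the *$\sigma$-rounding of $\mu$ along $T$*. Two estimates will be used repeatedly.

First, let $\nu\in(\sigma\mathbb Z_+)^W$ be any random vector with mean $b$, and let $b(A)=x$. Jensen's inequality and $f(k\sigma)\le kf(\sigma)$ give
$$\mathbb Ef(\nu(A))\le\min\{f(x),\ xf(\sigma)/\sigma\}. \tag{1.2}$$

Second, let $\nu$ be the $\sigma$-rounding of $b$ along $T$. Let $e$ have load $x$, and put $D=|\nu(A_e)-x|$. Then $D\le\sigma$ and $\mathbb ED=2\sigma\theta(1-\theta)\le\sigma/2$, where $\theta$ is the fractional part of $x/\sigma$. Moreover, $D=x$ unless $\nu(A_e)>0$, which has probability at most $x/\sigma$. Therefore
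$$\mathbb Ef(D)\le f(\sigma/2)\qquad\text{and}\qquad \mathbb Ef(D)\le f(x)+\min\{1,x/\sigma\}\,\bigl(f(s)-f(x)\bigr), \tag{1.3}$$
the latter for every $s\ge\max\{x,\sigma\}$.

## 2. The robustness property

This section proves the following characterization.

**Theorem 2.1.** *A cost function $f$ is robust if and only if it satisfies (1.1) for some $K>1$. In that case,*
$$R(f,g)\le1+48\,\eta\log_2K$$
*for every $\eta\le1/(24\log_2K)$ and every cost function $g$ that is $\eta$-close to $f$.*

### 2.1. Optimality within a range of loads

Fix an instance, an $f$-optimal tree $T$, and an arbitrary tree $T'$. Square brackets denote the indicator of a condition. Define
$$f_{s,t}(x)=f(x)\,[s<x\le t].$$
For $0<s\le B$, let
$$\rho_s(x)=f(s)\min\{1,2x/s\},$$
and put $\rho_0=\rho_\infty=0$. The boundary term at $s$ is $\Omega(s)=z_{\rho_s}(T)+z_{\rho_s}(T')$.

**Lemma 2.2.** *For all $s<t$ in $[0,B]\cup\{\infty\}$,*
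$$z_{f_{s,t}}(T)\le z_{f_{s,t}}(T')+\Omega(s)+\Omega(t).$$

*Proof.* Suppose first that $0<s<t\le B$. Let $\sigma=B/\lceil B/s\rceil$ and $\tau=B/\lceil B/t\rceil$, so that $s/2\le\sigma\le s$ and $t/2\le\tau\le t$. Let $\mu$ be the $\sigma$-rounding of $b$ along $T$. Given $\mu$, let $\nu$ be the $\tau$-rounding of $\mu$ along $T'$. Both vectors have mean $b$. By (1.2), every set $A$ with $b(A)=x$ satisfies
$$\mathbb Ef(\mu(A))\le f(x)[x>s]+\rho_s(x),\qquad \mathbb Ef(\nu(A))\le f(x)[x>t]+\rho_t(x). \tag{2.1}$$

Move $b$ to $\mu$ in $T$, then $\mu$ to $\nu$ in $T'$, and finally $\nu$ to the hub of $T$ in $T$. We bound the expected cost on each edge, omitting the factor $c_e$.

Consider an edge of $T$ with load $x$. By (1.3), the first flow costs at most $f(x)[x\le s]+\rho_s(x)$. The third flow is bounded by (2.1). Together they cost at most
$$f(x)-f_{s,t}(x)+\rho_s(x)+\rho_t(x).$$

Now consider an edge of $T'$ with load $x=b(A)$. The second flow carries $|\mu(A)-\nu(A)|$ on it. If $x>t$, we bound this amount by $\tau$, at a cost of at most $f(t)=\rho_t(x)$. If $x\le t$, we bound it by $\mu(A)+\nu(A)$ and use subadditivity and (2.1). In both cases the expected cost is at most
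$$f_{s,t}(x)+\rho_s(x)+\rho_t(x).$$

By Lemma 1.1, the three flows always cost at least $z_f(T)$ in total. Summing over the edges gives the claim.

If $s=0$, take $\mu=b$. If $t=\infty$, let the second flow move $\mu$ to the hub of $T'$, and omit the third flow. The same estimates apply. ∎

### 2.2. Proof of the characterization

*Proof of Theorem 2.1.* Assume (1.1), and put $a=1/\log_2K$. Let $g$ be $\eta$-close to $f$, where $\eta\le a/24$. Put $w=g/f$, so that $|w'(s)|\le\eta\,w(s)/s$ for $s\ge1$.

Iterating (1.1) and using monotonicity, we see that $f(x)$ and $x/f(x)$ both grow by a factor of at least $\frac12(y/x)^a$ from $x$ to $y$, for $1\le x\le y$. Since $\eta\le a/2$, it follows that
$$g(x)\le2(x/y)^{a/2}g(y),\qquad \frac{g(y)}y\le2(x/y)^{a/2}\,\frac{g(x)}x\qquad(1\le x\le y). \tag{2.2}$$

Let $T$ be $f$-optimal and let $T'$ be $g$-optimal. For integers $1\le i<B$, let $\Omega_i$ be the infimum of $\Omega$ on $[i,i+1)$. Put $\Omega_0=\Omega_B=0$.

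For $\theta>0$, split the set $\{x\in\{1,\dots,B\}:w(x)>\theta\}$ into maximal runs $\{i+1,\dots,j\}$ of consecutive integers. For such a run, apply Lemma 2.2 with $s\in[i,i+1)$ and $t\in[j,j+1)$, taking $s=0$ if $i=0$ and $t=\infty$ if $j=B$. Loads are integers, so the choice of $s$ and $t$ affects only the boundary terms. Hence
$$z_{f_{i,j}}(T)-z_{f_{i,j}}(T')\le\Omega_i+\Omega_j.$$

We sum over the runs and integrate over $\theta$. On the left we use $g(x)=\int_0^\infty f(x)[w(x)>\theta]\,d\theta$. On the right, for $1\le i<B$, the term $\Omega_i$ occurs precisely when exactly one of $w(i)$ and $w(i+1)$ exceeds $\theta$. Thus
$$z_g(T)-z_g(T')\le\sum_{i=1}^{B-1}|w(i+1)-w(i)|\,\Omega_i\le\int_1^B|w'(s)|\,\Omega(s)\,ds.$$

For every load $x\ge1$, (2.2) gives
$$\int_1^B|w'(s)|\rho_s(x)\,ds\le\eta\int_1^x\frac{g(s)}s\,ds+2\eta x\int_x^\infty\frac{g(s)}{s^2}\,ds\le\frac{12\eta}a\,g(x).$$
With $u=12\eta/a\le1/2$, we obtain $z_g(T)-z_g(T')\le u\,(z_g(T)+z_g(T'))$. Therefore $R(f,g)\le(1+u)/(1-u)\le1+4u$, as claimed.

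Conversely, suppose that (1.1) fails for every $K$. Fix an integer $k\ge2$ and put $\delta=1/(2k^2)$. We claim that some integer $x\ge1$ satisfies
$$f(kx)\le(1+\delta)f(x)\qquad\text{or}\qquad f(kx)\ge\frac{kf(x)}{1+\delta}. \tag{2.3}$$
Choose $n$ with $(1+\delta)^n\ge2$, and let $K=2k^n$. For some $x_0\ge1$, one of the nondecreasing functions $f(x)$ and $x/f(x)$ grows by a factor less than $2$ on $[x_0,Kx_0]$. This interval contains the integers $k^j\lceil x_0\rceil$ for $0\le j\le n$. One of the $n$ steps between them gives (2.3).

Now fix $\eta\in(0,1)$, and define
$$g_1(y)=f(y)^{1-\eta}y^\eta,\qquad g_2(y)=f(y)^{1-\eta}.$$
These are cost functions, because weighted geometric means are concave and nondecreasing. Both are $\eta$-close to $f$.

Take vertices $v_1,\dots,v_k$ of demand $x$ and a vertex $r$ of demand $kx$. In every spanning tree on these vertices, $r$ is a hub and all loads lie in $[x,kx]$.

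In the first case of (2.3), take the path $rv_1\cdots v_k$ with unit costs, and add edges $rv_i$ of cost $2$ for $i\ge2$. The path has $f$-cost at most $k(1+\delta)f(x)$. Every other tree has $f$-cost at least $(k+1)f(x)$, so the path is $f$-optimal. Its $g_1$-cost is at least
$$g_1(x)\sum_{j=1}^kj^\eta\ge \tfrac12k^{1+\eta}g_1(x).$$
The star at $r$ has $g_1$-cost at most $2kg_1(x)$. Hence $R(f,g_1)\ge k^\eta/4$.

In the second case, take edges $rv_i$ of cost $k$ for all $i$, and edges $v_1v_i$ of cost $1$ for $i\ge2$. The star at $r$ has $f$-cost $k^2f(x)$. Every other tree has $\sum_ec_ex_e\ge(k^2+1)x$, and so has $f$-cost at least $(k^2+1)f(x)/(1+\delta)$. Thus the star is $f$-optimal. Its $g_2$-cost is $k^2g_2(x)$. Routing everything through $v_1$ has $g_2$-cost at most $(k+k^{2-\eta})g_2(x)$. Hence $R(f,g_2)\ge k^\eta/2$.

Since $k$ was arbitrary, one of $R(f,g_1)$ and $R(f,g_2)$ is infinite. This holds for every $\eta\in(0,1)$, so $f$ is not robust. ∎

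*Remark.* The last two examples also show that $R(0,\beta)=\infty$ for $\beta>0$ and that $R(1,\beta)=\infty$ for $\beta<1$.

## 3. Explicit approximation factors

### 3.1. A bound for smaller elasticities

We begin with the case in which the true economies of scale are stronger than the assumed ones.

**Theorem 3.1.** *Let $0<\beta\le\alpha<1$. If $f$ and $g$ are cost functions with $\beta\le\varepsilon_g(x)\le\varepsilon_f(x)\le\alpha$ for all $x\ge1$, then*
$$R(f,g)\le\frac{\alpha-\beta^2}{\beta(1-\alpha)}.$$
*In particular, this number bounds $R(\alpha,\beta)$.*

The proof uses a sharper form of the case $s=0$ of Lemma 2.2.

**Lemma 3.2.** *Let $T$ be $f$-optimal, let $T'$ be any tree, and let $t>0$. Then $z_h(T)\le z_{\tilde h}(T')$, where*
$$h(x)=\begin{cases}f(x)-xf(t)/t,&x\le t,\\0,&x>t,\end{cases}\qquad \tilde h(x)=\begin{cases}f(x)+xf(t)/t,&x\le t,\\ f(t),&x>t.\end{cases}$$

*Proof.* If $t>B$, then $h\le f\le\tilde h$ on $[0,B]$, and the claim follows from optimality. Otherwise let $\sigma=B/\lfloor B/t\rfloor$, so that $t\le\sigma\le2t$. Let $\nu$ be the $\sigma$-rounding of $b$ along $T'$. Move $b$ to $\nu$ in $T'$, and then move $\nu$ to the hub of $T$ in $T$.

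By (1.2), an edge of $T$ with load $x$ has expected cost at most $\min\{f(x),xf(t)/t\}=f(x)-h(x)$.

For an edge of $T'$ with load $x$, we use (1.3). If $x>t$, its expected cost is at most $f(\sigma/2)\le f(t)$. If $x\le t$, it is at most $f(x)+xf(\sigma)/\sigma\le\tilde h(x)$. Lemma 1.1 completes the proof. ∎

*Proof of Theorem 3.1.* The function $w=g/f$ is nonincreasing on $[1,\infty)$. Let $w_\infty\ge0$ be its limit. With $d=\varepsilon_f-\varepsilon_g$, we have $-w'(t)f(t)=g(t)d(t)/t$.

Integrate the inequality of Lemma 3.2 against $-w'(t)\,dt$ on $[1,\infty)$, and add $w_\infty$ times the inequality $z_f(T)\le z_f(T')$. This gives
$$z_{g-I}(T)\le z_{g+I+J}(T'),$$
where $I(0)=J(0)=0$ and, for $x\ge1$,
$$I(x)=x\int_x^\infty\frac{g(t)d(t)}{t^2}\,dt,\qquad J(x)=\int_1^x\frac{g(t)d(t)}t\,dt.$$

The assumptions imply
$$d\le\frac{\alpha-\beta}{1-\beta}\,(1-\varepsilon_g)\qquad\text{and}\qquad d\le\frac{\alpha-\beta}\beta\,\varepsilon_g.$$
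Moreover, $g(t)(1-\varepsilon_g(t))/t^2$ is the derivative of $-g(t)/t$, and $g(t)\varepsilon_g(t)/t$ is the derivative of $g(t)$. Hence $I\le\frac{\alpha-\beta}{1-\beta}\,g$ and $J\le\frac{\alpha-\beta}\beta\,g$. We conclude that
$$\frac{1-\alpha}{1-\beta}\,z_g(T)\le\Bigl(\frac\alpha\beta+\frac{\alpha-\beta}{1-\beta}\Bigr)z_g(T').$$
Taking $T'$ to be $g$-optimal gives the stated bound. ∎

### 3.2. A bound for larger exponents

**Theorem 3.3.** *Let $0<\alpha<\beta\le(1+\alpha)/2$, and put $\delta=\beta-\alpha$. Then*
$$R(\alpha,\beta)\le\frac{1+\dfrac{2\delta}{1-\beta}}{1-\dfrac{2^{-\alpha}\delta}\beta-\dfrac{4\alpha\delta}{1-\alpha^2}},$$
*and the denominator is positive.*

This time we sharpen the case $t=\infty$ of Lemma 2.2.

**Lemma 3.4.** *Let $T$ be $f$-optimal, let $T'$ be any tree, and let $0<s\le B$. Then $z_h(T)\le z_{\tilde h}(T')$, where*
$$h(x)=\begin{cases}-\bigl(\frac xs+\frac xB\bigr)\bigl(f(s)-f(x)\bigr),&x\le s,\\ f(x)-f(s/2),&x>s,\end{cases}\qquad \tilde h(x)=\begin{cases}2xf(s)/s,&x\le s,\\ f(x),&x>s.\end{cases}$$

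*Proof.* Let $\sigma=B/\lceil B/s\rceil$, so that $\sigma\le s$ and $1/\sigma\le1/s+1/B\le2/s$. Let $\nu$ be the $\sigma$-rounding of $b$ along $T$. Move $b$ to $\nu$ in $T$, and then move $\nu$ to the hub of $T'$ in $T'$.

By (1.3), an edge of $T$ with load $x$ has expected cost at most $f(x)-h(x)$. By (1.2), an edge of $T'$ with load $x$ has expected cost at most $\tilde h(x)$. Now apply Lemma 1.1. ∎

*Proof of Theorem 3.3.* Take $f(x)=x^\alpha$ in Lemma 3.4, and integrate against $s^{\delta-1}ds$ over $(0,B]$. For a positive load $x$, substitute $s=xu$ and put $L=B/x$.

The integral of $\tilde h(x)$ is at most
$$x^\beta\Bigl(\frac1\delta+\frac2{1-\beta}\Bigr).$$
The integral of $h(x)$ equals
$$x^\beta\Bigl(\frac1\delta-\frac{2^{-\alpha}}\beta-Q\Bigr),\qquad\text{where}\quad Q=\int_1^L\Bigl(\frac1u+\frac1L\Bigr)(1-u^{-\alpha})\,u^{\beta-1}\,du.$$

The quantity $Q$ increases with $\beta$, so it suffices to bound it at $\beta_0=(1+\alpha)/2$. Since $\beta_0\ge1-\beta_0$,
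$$\frac1L\int_1^L(1-u^{-\alpha})u^{\beta_0-1}du\le\frac{(1-L^{-\alpha})L^{\beta_0-1}}{1-\beta_0}\le\int_L^\infty(1-u^{-\alpha})u^{\beta_0-2}du.$$
Consequently,
$$Q\le\int_1^\infty(1-u^{-\alpha})u^{\beta_0-2}du=\frac2{1-\alpha}-\frac2{1+\alpha}=\frac{4\alpha}{1-\alpha^2}.$$

With $g(x)=x^\beta$, we have shown that
$$\Bigl(\frac1\delta-\frac{2^{-\alpha}}\beta-\frac{4\alpha}{1-\alpha^2}\Bigr)z_g(T)\le\Bigl(\frac1\delta+\frac2{1-\beta}\Bigr)z_g(T').$$
Finally,
$$\frac1\delta-\frac1\beta=\frac\alpha{\delta\beta}\ge\frac{4\alpha}{1-\alpha^2},$$
so the coefficient on the left is at least $(1-2^{-\alpha})/\beta>0$. Taking $T'$ to be $g$-optimal finishes the proof. ∎

*Remark.* These theorems need exact optimality. Let $f$ and $g$ be distinct powers, and put $w=g/f$. Take a hub $r$ of large demand and two further terminals $u$ and $v$. Attach $u$ to $r$ by an edge of cost $g(b_v)/g(b_u)$. Join $v$ to $r$ by two internally disjoint paths of costs $1$ and $L>1$.

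The tree that uses the longer path loses a factor of at least $L/2$ for $g$. For $f$, it loses a factor of at most $1+Lw(b_u)/w(b_v)$. A suitable choice of $b_u$ and $b_v$ brings this last factor arbitrarily close to $1$.

## 4. Limits on the range of exponents

Fix $\alpha\in(0,1)$, and consider the equation
$$\sum_{k\ge1}\lambda^{-k}\bigl((1-2^{-k})^\alpha-2^{-k\alpha}\bigr)=\frac1{1-\lambda2^{\alpha-1}},\qquad1<\lambda<2^{1-\alpha}. \tag{4.1}$$
Both sides are continuous in $\lambda$. The left side decreases from $+\infty$ and the right side increases to $+\infty$, so there is exactly one solution $\lambda$. Define
$$\bar\beta(\alpha)=1-\log_2\lambda\in(\alpha,1).$$

**Theorem 4.1.** *Let $0<\alpha<1$ and $\bar\beta=\bar\beta(\alpha)$. For every $m\ge2$, there is an instance with $B=2^{m+1}$ whose unique $x^\alpha$-optimal tree $T$ satisfies*
$$z_{x^\beta}(T)\ge(\lambda-1)\sum_{j=0}^{m-1}2^{j(\beta-\bar\beta)}\cdot\mathrm{OPT}_{x^\beta}\qquad\text{for all }\beta\in[0,1].$$
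*Hence $R(\alpha,\beta)=\infty$ for $\bar\beta\le\beta\le1$. Moreover, $\bar\beta(\alpha)=(1+\alpha)/2+O((1-\alpha)^2)$ as $\alpha\to1$.*

The tree $T$ will be a complete binary tree whose edges become longer toward the root. The following function certifies its optimality.

**Lemma 4.2.** *There is a subadditive function $\ell:\mathbb R_+\to\mathbb R_+$, vanishing exactly at $0$, such that for all $t\ge0$,*
$$\ell(t)\le\frac{t^\alpha}{\lambda-1}\qquad\text{and}\qquad\ell(t)+|t-1|^\alpha-1\ge\lambda2^\alpha\,\ell(t/2). \tag{4.2}$$

*Proof.* For $t\ge1/2$, let
$$P(t)=\sum_{k\ge1}\lambda^{-k}\bigl((t-2^{-k})^\alpha-2^{-k\alpha}\bigr).$$
This function is concave and increasing. Shifting the summation index gives
$$P(t)+(t-1)^\alpha-1=\lambda2^\alpha P(t/2)\qquad(t\ge1). \tag{4.3}$$

Put $U=P(1)>0$. Equation (4.1) says that $U-1=\lambda2^{\alpha-1}U$. Thus (4.3) at $t=1$ gives $P(1/2)=U/2$. The concave function $P(t)-Ut$ therefore vanishes at $1/2$ and at $1$. In particular, $P(t)\ge Ut$ on $[1/2,1]$. On $(1,\infty)$, the quotient $(P(t)-Ut)/(t-1)$ is nonpositive and nonincreasing. Multiplying it by $(t-1)/t$ shows that $P(t)/t$ is nonincreasing there.

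Define $\ell(t)=Ut$ for $t\le1$ and $\ell(t)=P(t)$ for $t\ge1$. Then $\ell(t)/t$ is nonincreasing, so $\ell$ is subadditive.

For $t\ge1$, the first inequality in (4.2) holds term by term. For $t\le1$, it follows from $U\le1/(\lambda-1)$ and $t\le t^\alpha$.

For $t\ge1$, the second inequality follows from (4.3), because $P\ge\ell$ on $[1/2,\infty)$. For $t\le1$, we have $(1-t)^\alpha\ge1-t$, so its left side is at least $(U-1)t=\lambda2^\alpha\ell(t/2)$. ∎

*Proof of Theorem 4.1.* Let $T$ be the complete binary tree of height $m$ with root $r$. Each of its $n=2^m$ leaves has demand $1$, the root has demand $n$, and all other demands are $0$. Leaves have height $0$, and the edge from a vertex of height $j$ to its parent costs $\lambda^j$. To obtain $G$, join every leaf to $r$ by a *shortcut* of cost $1/(\lambda-1)$.

Let $T'\ne T$ be any tree. It has hub $r$ and contains a shortcut. Consider the flow that moves $b$ to $r$ in $T'$. For a vertex $v$ of height $j$, let $T_v$ be the subtree of $T$ rooted at $v$, and let $t_v\ge0$ be the total flow on the shortcuts at the leaves of $T_v$. If $v\ne r$, flow conservation shows that the edge from $v$ to its parent carries $|2^j-t_v|$.

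Let $\Delta(v)$ be the $x^\alpha$-cost of this flow on $T_v$ and on the shortcuts at its leaves, minus the $x^\alpha$-cost of $T$ on $T_v$. We claim that
$$\Delta(v)\ge(\lambda2^\alpha)^j\,\ell(t_v/2^j).$$
For a leaf, this is the first inequality in (4.2). Let $v$ have height $j+1$, and let $u$ range over its two children. Induction, the second inequality in (4.2), and subadditivity give
$$\begin{aligned}\Delta(v)&=\sum_u\Bigl(\Delta(u)+\lambda^j\bigl(|2^j-t_u|^\alpha-2^{j\alpha}\bigr)\Bigr)\\
&\ge(\lambda2^\alpha)^j\sum_u\Bigl(\ell(t_u/2^j)+|t_u/2^j-1|^\alpha-1\Bigr)\\
&\ge(\lambda2^\alpha)^{j+1}\sum_u\ell(t_u/2^{j+1})\ \ge\ (\lambda2^\alpha)^{j+1}\,\ell(t_v/2^{j+1}).\end{aligned}$$

Since $t_r>0$, we obtain $z_{x^\alpha}(T')-z_{x^\alpha}(T)=\Delta(r)>0$. So $T$ is the unique $x^\alpha$-optimal tree. On the other hand,
$$z_{x^\beta}(T)=\sum_{j=0}^{m-1}2^{m-j}\lambda^j2^{j\beta}=n\sum_{j=0}^{m-1}2^{j(\beta-\bar\beta)},$$
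while the star of shortcuts costs $n/(\lambda-1)$. This proves the inequality.

It remains to estimate $\bar\beta$. Since $1-2^{-k}\le(1-2^{-k})^\alpha\le1$, the left side of (4.1) differs from $1/(\lambda-1)$ by at most $1+1/(2^\alpha-1)$. Put $p=1-\bar\beta$ and $q=\bar\beta-\alpha$. These numbers are positive and sum to $1-\alpha$. As $\alpha\to1$, equation (4.1) gives
$$\frac1{2^p-1}=\frac1{1-2^{-q}}+O(1),$$
and hence $1/p-1/q=O(1)$. Therefore $q-p=O(pq)=O((1-\alpha)^2)$, which is the stated estimate. ∎

Because the optimum is unique, the edge costs in Theorem 4.1 can be made rational with an arbitrarily small change in the ratio.

We finish by showing that the assumption $\beta>0$ in Theorem 3.1 is needed. The example follows the pattern of the lower bound of Imase and Waxman [10] for online Steiner trees.

*Example.* We show that $R(\alpha,0)=\infty$ for $0<\alpha<1$. Start with the path on $0,1,\dots,2^k$ with unit costs. A vertex $v\ge1$ has *level* $i$ if it is an odd multiple of $2^i$, and it then has demand $M^i$, where $M$ is a large integer. Vertex $0$ holds half of the total demand. For every vertex $v$ of level $i\ge1$, add a chord $e_v=\{v-2^i,v\}$ of cost $2^i(1-\frac i{2k})$. Let $T$ consist of all chords and the edges $\{v-1,v\}$ with $v$ odd.

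We claim that, for fixed $k$ and large $M$, every $x^\alpha$-optimal tree $T'$ contains all chords. We use downward induction on the level. Let $i\ge1$, and suppose that $T'$ contains the chords of all levels above $i$. Let $Z$ be the cost of routing only the demands of those levels to $0$ along those chords.

For $v$ of level $i$, follow $T'$ from $v$ toward $0$ until the first multiple of $2^{i+1}$, and let $d_v$ be the cost of this path. The path stays within $[v-2^i,v+2^i]$, so these paths are edge-disjoint. Comparing costs per unit of span shows that either the path is $e_v$ or $d_v\ge c_{e_v}+1/k$.

Adding $O(M^i)$ to a load of at least $M^{i+1}$ raises its cost by $o(M^{i\alpha})$. Hence, as $M\to\infty$,
$$Z+M^{i\alpha}\sum_vd_v\ \le\ z_{x^\alpha}(T')\ \le\ z_{x^\alpha}(T)\ \le\ Z+M^{i\alpha}\Bigl(\sum_vc_{e_v}+o(1)\Bigr),$$
where the sums run over the vertices of level $i$. This forces every chord of level $i$ into $T'$, which proves the claim.

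The chords have total cost at least $k2^{k-2}$, and each has positive load in $T'$. The original path has total cost $2^k$. Thus $R(\alpha,0)\ge k/4$ for every $k$.
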